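# Worst-Case Convergence Rates of Matrix-Weighted Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how slowly an undirected network can reach consensus when its edge weights come from a fixed finite set of positive semidefinite $d\times d$ matrices with positive definite sum, where $d\ge2$. The answer is governed by the *depth* of the set, the number of steps after which a recursion on its null spaces reaches zero. If the depth is $k<\infty$, the slowest $n$-agent network that reaches consensus has rate $\Theta(n^{-2k})$. If the depth is infinite, the worst rate decays faster than every power of $1/n$, and it is $e^{-\Theta(n)}$ when the weights have algebraic entries. The finite depths that occur are exactly $1,\dots,d-1$. Thus algebraic weights admit exactly $d$ worst-case behaviors. For $d\le3$, we describe the polynomial cases explicitly for arbitrary real weights and show that all other cases are at least exponentially slow.

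## I. Introduction

The speed of a consensus algorithm is determined by the algebraic connectivity of its graph [1]. With unit scalar weights, the slowest connected graph on $n$ vertices is the path, whose rate has order $n^{-2}$ [2]. Trinh and Ahn [3] introduced the matrix-weighted protocol

$$\dot x_i=\sum_{j:(i,j)\in\mathcal E}A_{ij}(x_j-x_i),\qquad x_i\in\mathbb R^d,\tag{1}$$

where the weights $A_{ij}=A_{ji}$ are symmetric and positive semidefinite. They showed that a connected graph may split into clusters, and they studied this through the null spaces of the weights along paths. When consensus is reached, they identified its rate as the eigenvalue $\lambda_{d+1}$ of the matrix-weighted Laplacian.

Suppose that a designer has finitely many types of links and builds a network that does reach consensus. How slow can that network be? For positive definite weights, comparison with the scalar Laplacian gives $n^{-2}$ again. Singular weights are different, because several edges must cooperate to remove one disagreement.

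In the literature, the path conditions of [3] have been developed into a Warshall-type algorithm [4] and into an iteration that repeatedly shrinks a subspace attached to each edge [5]. The iteration of Pan, Chen, Gong and Shao [5] is the closest antecedent of our recursion. These methods concern the equilibria of a given graph. Spectral bounds for a given graph are available through matrix-valued effective resistances [6] and through the traces of the weights [7]. Kyng and Zhang [8] showed that Laplacians built from multiples of three rank-one $2\times2$ weights can encode general linear systems, and exponentially small gaps are known for simplicial Laplacians [9]. Exponential slowness for some weights is therefore to be expected. To our knowledge, neither a criterion covering all finite weight sets nor the intermediate exponents below were known.

In this paper, we first associate a decreasing chain of subspaces with the weight set. We prove that the worst rate is inverse polynomial exactly when this chain reaches zero, and that the exponent is then twice the number of steps. Second, we find all exponents possible in each dimension. Third, we determine the remaining rate for algebraic weights, which include rational weights. For these weights the complete list is

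$$\Theta(n^{-2}),\quad\Theta(n^{-4}),\quad\dots,\quad\Theta(n^{-2(d-1)}),\quad e^{-\Theta(n)}.$$

For transcendental weights whose chain does not reach zero, we obtain only upper bounds on the rate: $e^{-c(\ln n)^2}$ in general, and $e^{-cn}$ when $d\le3$.

Section II formulates the problem. Section III gives the condition for polynomial convergence, and Section IV classifies the possible rates. Section V treats projection weights and low dimensions. Section VI concludes.

### A. Notations

We write $\mathcal N(\cdot)$ for the null space, $\|\cdot\|$ for the Euclidean norm, and $e_1,e_2,\dots$ for the standard basis. Lines and planes pass through the origin. The positive constants $c$ and $C$ depend only on the weight set and may change from line to line. Asymptotic bounds are asserted for all sufficiently large $n$, with the weight set fixed.

## II. Preliminaries and Problem Formulation

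### A. Matrix-Weighted Graphs

Throughout, $d\ge2$ and $\mathcal W=\{W_1,\dots,W_m\}$ is a set of nonzero symmetric positive semidefinite $d\times d$ matrices. Put $\mathcal K_a=\mathcal N(W_a)$. We assume that $\sum_aW_a$ is positive definite, that is, $\bigcap_a\mathcal K_a=\{0\}$. Without this assumption, no network of two or more agents reaches consensus from every initial state.

A *$\mathcal W$-graph* is a simple undirected graph with all edge weights in $\mathcal W$. Its Laplacian is the symmetric matrix $L$ given by

$$x^TLx=\sum_{(i,j)\in\mathcal E}(x_i-x_j)^TA_{ij}(x_i-x_j).$$

Hence $x\in\mathcal N(L)$ if and only if $x_i-x_j\in\mathcal N(A_{ij})$ on every edge.

Let $\mathcal R=\{x:x_1=\dots=x_n\}$. We call the graph a *consensus graph* if $\mathcal N(L)=\mathcal R$. By [3, Theorem 2], these are the graphs on which (1) converges to the average from every initial state. The rate is

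$$\lambda_{d+1}(L)=\min_{x\notin\mathcal R}\frac{x^TLx}{\sigma(x)},\qquad\sigma(x)=\min_{z\in\mathbb R^d}\sum_i\|x_i-z\|^2.\tag{2}$$

**Definition 1 (Worst-case rate).** Let $\gamma(n)$ be the minimum of $\lambda_{d+1}(L)$ over all consensus $\mathcal W$-graphs on $n$ vertices.

The construction in Lemma 3 shows that such graphs exist for all $n\ge2m$. The worst-case time needed to reduce the disagreement by a factor $\varepsilon$ is $\ln(1/\varepsilon)/\gamma(n)$.

### B. The Depth of a Weight Set

For $w\ne0$, the *detecting set* $\mathcal I(w)=\{a:W_aw\ne0\}$ lists the weights that react to a disagreement in direction $w$. It is nonempty. Let $\mathcal F$ be the finite family of all detecting sets. For a subspace $\mathcal U\subseteq\mathbb R^d$, define

$$H_{\mathcal I}(\mathcal U)=\sum_{a\in\mathcal I}(\mathcal U\cap\mathcal K_a),\qquad\Phi(\mathcal U)=\bigcap_{\mathcal I\in\mathcal F}H_{\mathcal I}(\mathcal U).$$

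**Definition 2 (Depth).** Set $\mathcal U_0=\mathbb R^d$ and $\mathcal U_{j+1}=\Phi(\mathcal U_j)$. The *depth* of $\mathcal W$ is the least $k$ with $\mathcal U_k=\{0\}$. It is infinite if there is no such $k$.

Since $\Phi(\mathcal U)\subseteq\mathcal U$, the chain decreases strictly until it becomes constant. At most $d$ steps are therefore needed to find the depth.

## III. Algebraic Condition for Polynomial Convergence

We begin with two elementary facts. The second is the usual cut obstruction to consensus; compare the balancing sets of [10].

**Lemma 1.**

(i) If $\mathcal S\subseteq\{1,\dots,m\}$ meets every detecting set, then $\bigcap_{a\in\mathcal S}\mathcal K_a=\{0\}$.

(ii) In a consensus $\mathcal W$-graph, for each $\mathcal I\in\mathcal F$, the edges with weights $W_a$, $a\in\mathcal I$, form a connected spanning subgraph $\mathcal G_{\mathcal I}$.

*Proof.* A nonzero $w$ in the intersection would give $\mathcal S\cap\mathcal I(w)=\emptyset$, which proves (i).

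If $\mathcal G_{\mathcal I(w)}$ is disconnected, assign the state $w$ to one component and $0$ to all other vertices. The weight of every edge leaving that component annihilates $w$. The resulting vector lies in $\mathcal N(L)\setminus\mathcal R$, which proves (ii). ∎

The next proof iterates the path argument behind the scalar bound $\lambda_2\ge4/(n\cdot\mathrm{diameter})$ [11].

**Lemma 2 (Lower bound).** Suppose that $\mathcal W$ has depth $k<\infty$. For a consensus $\mathcal W$-graph on $n\ge2$ vertices, let $\Delta$ be the largest diameter of the subgraphs $\mathcal G_{\mathcal I}$. Then

$$\lambda_{d+1}(L)\ge\frac{c}{n\Delta^{2k-1}}\ge\frac{c}{n^{2k}}.$$

*Proof.* For any fixed finite family of subspaces $\mathcal X_l$,

$$\operatorname{dist}\Big(z,\bigcap_l\mathcal X_l\Big)\le C\max_l\operatorname{dist}(z,\mathcal X_l),\tag{3}$$

because both sides are norms on $\mathbb R^d/\bigcap_l\mathcal X_l$. We use (3) for finitely many families, all determined by $\mathcal W$.

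Fix $x$ and put $E=x^TLx$. For an edge $f$ with weight $W_a$, let $z_f$ be the difference of its end states and let $\epsilon_f=(z_f^TW_az_f)^{1/2}$. Then $\operatorname{dist}(z_f,\mathcal K_a)\le C\epsilon_f$ and $\sum_f\epsilon_f^2=E$. Define

$$D_j=\max_{i,h}\operatorname{dist}(x_i-x_h,\mathcal U_j).$$

If $a\in\mathcal I$, inequality (3) gives

$$\operatorname{dist}(z_f,H_{\mathcal I}(\mathcal U_j))\le\operatorname{dist}(z_f,\mathcal U_j\cap\mathcal K_a)\le C(D_j+\epsilon_f).$$

Any two vertices $i,h$ are joined in $\mathcal G_{\mathcal I}$ by a path with at most $\Delta$ edges. Summing along this path and using the Cauchy–Schwarz inequality, we get

$$\operatorname{dist}(x_i-x_h,H_{\mathcal I}(\mathcal U_j))\le C\big(\Delta D_j+\sqrt{\Delta E}\big).$$

This holds for every $\mathcal I\in\mathcal F$, so (3) yields $D_{j+1}\le C(\Delta D_j+\sqrt{\Delta E})$. Since $D_0=0$, it follows that $D_k\le C\Delta^{k-1/2}\sqrt E$. Finally, $\mathcal U_k=\{0\}$ gives $\sigma(x)\le nD_k^2$, and (2) completes the proof. ∎

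To build slow networks, we look for widely spread points that nearly satisfy enough edge constraints to force consensus.

**Definition 3 (Admissible sequence).** A sequence $y_1,\dots,y_N\in\mathbb R^d$ with $y_1=0$ is *admissible* if, for every $i\ge2$ and every $\mathcal I\in\mathcal F$, there are $h<i$ and $a\in\mathcal I$ such that

$$\operatorname{dist}(y_i-y_h,\mathcal K_a)\le1.\tag{4}$$

Repetitions are allowed. A point within distance one of an earlier point can always be appended. In particular, a concatenation of admissible sequences is admissible.

**Lemma 3 (Realization).** If $y=(y_1,\dots,y_N)$ is admissible and nonconstant, then $\gamma(n)\le CN/\sigma(y)$ for all $n\ge2mN$.

*Proof.* We first construct a *block* on the $2m$ vertices $u_a,u_a'$, $1\le a\le m$. For each $a$, give the weight $W_a$ to

- the edge $u_au_a'$;
- the edges $u_au_b$ and $u_a'u_b'$ for $b>a$;
- the edges $u_au_b'$ and $u_a'u_b$ for $b<a$.

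These are $m$ edge-disjoint spanning trees. In a null vector of the Laplacian, every difference within the block therefore lies in every $\mathcal K_a$, and so vanishes.

Take one block for each $y_i$. For $i\ge2$, let $\mathcal S_i$ be the set of $a$ for which (4) holds with some $h<i$. For each $a\in\mathcal S_i$, choose one such $h$, and join the copies of $u_a$ in blocks $i$ and $h$ with weight $W_a$. Add $n-2mN$ further vertices. Join each of them to $u_1,\dots,u_m$ in the first block with weights $W_1,\dots,W_m$, respectively. The resulting graph is simple.

Consider a null vector. If the first $i-1$ blocks share a state, the state of block $i$ differs from it by an element of $\bigcap_{a\in\mathcal S_i}\mathcal K_a$. This intersection is zero by Lemma 1(i). Thus all blocks agree, and the further vertices agree with them. We have a consensus graph.

Now let $x$ equal $y_i$ on block $i$ and $0$ on the further vertices. Only edges between different blocks contribute to $x^TLx$. There are at most $mN$ of them, and by (4) each contributes at most $\max_a\|W_a\|$. Since $\sigma(x)\ge\sigma(y)$, the result follows from (2). ∎

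The following lemma is the main construction. Each step along the chain multiplies the distance that can be covered by a factor of order $T$, but multiplies the number of points only by a constant.

**Lemma 4 (Amplification).** There are constants $\beta\in(0,1]$ and $K\ge2$, depending only on $\mathcal W$, with the following property. For all integers $j\ge0$ and $T\ge1$, and every $v\in\mathcal U_j$ with $\|v\|\le(\beta T)^j$, some admissible sequence with at most $K^{j+1}T$ terms contains $0,v,2v,\dots,Tv$.

*Proof.* For each $\mathcal I\in\mathcal F$, every $v\in\mathcal U_{j+1}$ has a decomposition

$$v=\sum_{a\in\mathcal I}v_{\mathcal I,a},\qquad v_{\mathcal I,a}\in\mathcal U_j\cap\mathcal K_a,\qquad\sum_{a\in\mathcal I}\|v_{\mathcal I,a}\|\le B\|v\|.\tag{5}$$

It is obtained from a linear right inverse of the summation map onto $H_{\mathcal I}(\mathcal U_j)$. One constant $B$ serves all $j$, because the chain has finitely many distinct members. Put

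$$q=|\mathcal F|,\qquad\beta=\frac1{q(B+1)},\qquad K=2m^{q+1}.$$

We use induction on $j$. For $j=0$, the sequence $0,v,\dots,Tv$ is itself admissible. Assume the statement for $j$, and let $v\in\mathcal U_{j+1}$ satisfy $\|v\|\le(\beta T)^{j+1}$.

*Step 1: one walk for each detecting set.* Define $p_{\mathcal I}:\mathbb Z\to\mathcal U_j$ by $p_{\mathcal I}(0)=0$ and by increments of period $m$. One period consists of the vectors $v_{\mathcal I,a}$ in (5), followed by $m-|\mathcal I|$ zero vectors. Every increment lies in $\mathcal K_a$ for some $a\in\mathcal I$. Moreover,

$$r_{\mathcal I}(s)=p_{\mathcal I}(s)-\frac sm\,v$$

has period $m$ and norm at most $(B+1)\|v\|$.

*Step 2: combining the walks.* A point on one walk need not satisfy (4) for the other detecting sets. We therefore add the walks together, and form the layers

$$\mathcal Y_s=\Big\{\sum_{\mathcal I\in\mathcal F}p_{\mathcal I}(s_{\mathcal I}):s_{\mathcal I}\in\mathbb Z,\ \sum_{\mathcal I\in\mathcal F}s_{\mathcal I}=s\Big\}.$$

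A point of $\mathcal Y_s$ equals $(s/m)v+\sum_{\mathcal I}r_{\mathcal I}(s_{\mathcal I})$. It is determined by the residues of the $s_{\mathcal I}$ modulo $m$, so $|\mathcal Y_s|\le m^q$. Also, $tv\in\mathcal Y_{tm}$ for every integer $t$.

Given a point of $\mathcal Y_s$ and any $\mathcal I\in\mathcal F$, decrease $s_{\mathcal I}$ by one. This produces a point of $\mathcal Y_{s-1}$, and the difference of the two points lies in $\mathcal K_a$ for some $a\in\mathcal I$. Hence all of $\mathcal Y_s$ can be appended to any admissible sequence containing $\mathcal Y_{s-1}$.

*Step 3: reaching the first layer.* Each $y\in\mathcal Y_0$ lies in $\mathcal U_j$ and satisfies

$$\|y\|\le\|v\|/\beta\le T(\beta T)^j.$$

The induction hypothesis, applied to $y/T$, gives an admissible sequence containing $y$. Concatenate these sequences over $y\in\mathcal Y_0$, and append $\mathcal Y_1,\dots,\mathcal Y_{mT}$. The result contains $0,v,\dots,Tv$. Its length is at most

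$$m^qK^{j+1}T+m^{q+1}T\le K^{j+2}T.$$

This completes the induction. ∎

**Theorem 1 (Polynomial convergence).** If $\mathcal W$ has depth $k<\infty$, then

$$\gamma(n)=\Theta(n^{-2k}).$$

If $\mathcal W$ has infinite depth, then $\gamma(n)\le e^{-c(\ln n)^2}$.

*Proof.* Let $k\ge1$ be any integer with $\mathcal U_{k-1}\ne\{0\}$, and choose $v\in\mathcal U_{k-1}$ of norm $(\beta T)^{k-1}$. Lemma 4 gives an admissible sequence $y$ with at most $K^kT$ terms and

$$\sigma(y)\ge\|v\|^2\sum_{t=0}^T(t-T/2)^2\ge\frac{(\beta T)^{2k-2}T^3}{12}.$$

By Lemma 3,

$$\gamma(n)\le C\Big(\frac K{\beta^2T^2}\Big)^k\qquad\text{whenever }n\ge2mK^kT,\tag{6}$$

where $C$ is independent of $k$ and $T$.

If the depth is $k$, take $T=\lfloor n/(2mK^k)\rfloor$. Then (6) matches the lower bound of Lemma 2.

If the depth is infinite, (6) holds for every $k$. Take $T=\lfloor\sqrt n/(2m)\rfloor$ and $k=\lfloor\ln n/(2\ln K)\rfloor$. This gives $\gamma(n)\le C(C/n)^k\le e^{-c(\ln n)^2}$. ∎

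**Example 1.** In $\mathbb R^3$, let

$$W_1=\operatorname{diag}(0,1,1),\qquad W_2=\operatorname{diag}(1,0,0),\qquad W_3=(e_1-e_3)(e_1-e_3)^T.$$

The minimal detecting sets are $\{1\}$ and $\{2,3\}$. Hence $\mathcal U_1=\operatorname{span}\{e_1\}$ and $\mathcal U_2=\{0\}$, so $\gamma(n)=\Theta(n^{-4})$.

A network attaining this order can be written down directly. Let $n=2r$ with $r\ge3$. Put $W_1$ on the edges of the path $1,2,\dots,n$. Put $W_3$ on $(i,i+r)$ for $1\le i\le r$, and $W_2$ on $(i+1,i+r)$ for $1\le i<r$.

In a null vector, the first path makes the last two coordinates constant. The other edges form a second spanning path, which then makes the first coordinate constant. So this is a consensus graph. However, the states

$$x_i=\big((i-1)r,\,0,\,i\big)^T,\qquad x_{i+r}=\big(ir,\,0,\,i+r\big)^T\qquad(1\le i\le r)$$

have $x^TLx=n-1$ and $\sigma(x)\ge r^3(r^2-1)/6$. Unit discrepancies add up to order $n$ along the first path, and the second path adds these up to order $n^2$.

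## IV. Classification of the Possible Rates

Theorem 1 reduces the polynomial case to the depth. We first determine which depths occur, and then turn to infinite depth.

**Theorem 2 (Possible exponents).** The finite depths of weight sets in $\mathbb R^d$ are exactly $1,\dots,d-1$. Each is attained by rational weights.

*Proof.* *(Upper bound).* A finite depth is at most $d$. Suppose that it equals $d$, so that $\dim\mathcal U_j=d-j$ for $0\le j\le d$. Consider the statement

$(P_j)$: every detecting set contains $\mathcal I(w)$ for some nonzero $w\in\mathcal U_j$.

Clearly $(P_0)$ holds. Assume $(P_j)$ for some $j\le d-2$. Every $H_{\mathcal I}(\mathcal U_j)$ lies between $\mathcal U_{j+1}$ and $\mathcal U_j$, so one of them equals $\mathcal U_{j+1}$. By $(P_j)$, there is a nonzero $u\in\mathcal U_j$ with

$$H_{\mathcal I(u)}(\mathcal U_j)=\mathcal U_{j+1}.\tag{7}$$

Consequently, for every $a$,

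$$u\in\mathcal K_a\qquad\text{or}\qquad\mathcal U_j\cap\mathcal K_a\subseteq\mathcal U_{j+1}.\tag{8}$$

Suppose that $u\notin\mathcal U_{j+1}$. By (8), the projection of $\mathcal U_j$ onto $\mathcal U_{j+1}$ along $u$ maps each $\mathcal U_j\cap\mathcal K_a$ into $\mathcal U_{j+1}\cap\mathcal K_a$. Applying it to the inclusion $\mathcal U_{j+1}\subseteq H_{\mathcal I}(\mathcal U_j)$ gives $\mathcal U_{j+1}\subseteq H_{\mathcal I}(\mathcal U_{j+1})$ for every $\mathcal I$. Then $\mathcal U_{j+2}=\mathcal U_{j+1}$, a contradiction. Hence $u\in\mathcal U_{j+1}$.

If $w\in\mathcal U_j\setminus\mathcal U_{j+1}$, then (8) shows that every $\mathcal K_a$ containing $w$ also contains $u$. Thus $\mathcal I(u)\subseteq\mathcal I(w)$, and $(P_{j+1})$ follows.

We may therefore apply this argument with $j=d-2$. It gives $\mathcal U_{d-1}=\operatorname{span}\{u\}$. By (7), this line is a sum of subspaces none of which contains $u$, which is impossible.

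*(Construction).* The identity matrix alone has depth one. For $2\le k\le d-1$, write $\mathcal V_j=\operatorname{span}\{e_1,\dots,e_j\}$. Put $b_j=e_1$ for even $j$ and $b_j=e_2$ for odd $j$. As null spaces, take $\mathcal V_1$ and the planes

$$\operatorname{span}\{b_j,e_j+u\},\qquad3\le j\le k+1,\quad u\in\{0,e_1,\dots,e_{j-1}\}.$$

The weights are the orthogonal projections onto their orthogonal complements, which are rational. Call a plane even or odd according to its index $j$, and call $\mathcal V_1$ even.

The planes of index $j$ together span $\mathcal V_j$, and each meets $\mathcal V_{j-1}$ exactly in $\operatorname{span}\{b_j\}$. It follows that an even and an odd null space meet only in zero. All even ones contain $e_1$, and all odd ones contain $e_2$. Hence the two parity classes are the minimal detecting sets.

For $4\le j\le k+1$, the class of $j$ gives $H_{\mathcal I}(\mathcal V_j)=\mathcal V_j$, and the other class gives $\mathcal V_{j-1}$. Thus $\Phi(\mathcal V_j)=\mathcal V_{j-1}$. In the same way, $\Phi(\mathcal V_3)=\mathcal V_1$ and $\Phi(\mathcal V_1)=\{0\}$. All null spaces lie in $\mathcal V_{k+1}$, so $\Phi(\mathbb R^d)=\Phi(\mathcal V_{k+1})$. The depth is $(k-2)+2=k$. ∎

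For infinite depth, we seek a configuration that can be doubled in size by adding a bounded number of points. Repeated doubling is a familiar source of ill-conditioning; compare [8], [9]. Here it is obtained from the standard observation that every long lattice vector can be shortened by a vector from a fixed symmetric spanning set.

**Lemma 5 (Doubling).** Suppose that a nonzero $\mathbb Q$-subspace $\mathcal Q\subset\mathbb R^d$, of finite dimension over $\mathbb Q$, satisfies

$$\mathcal Q=\sum_{a\in\mathcal I}(\mathcal Q\cap\mathcal K_a)\qquad\text{for all }\mathcal I\in\mathcal F.\tag{9}$$

Then $\gamma(n)\le e^{-cn}$.

*Proof.* Choose a $\mathbb Q$-linear isomorphism $\pi:\mathbb Q^r\to\mathcal Q$. By (9), after clearing denominators, each $\mathcal I$ has a finite set $\mathcal Z_{\mathcal I}=-\mathcal Z_{\mathcal I}\subset\mathbb Z^r$ that spans $\mathbb R^r$ and satisfies $\pi(\mathcal Z_{\mathcal I})\subseteq\bigcup_{a\in\mathcal I}\mathcal K_a$.

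The function $y\mapsto\max_{z\in\mathcal Z_{\mathcal I}}y^Tz$ is a norm on $\mathbb R^r$, and $\|y-z\|^2=\|y\|^2-2y^Tz+\|z\|^2$. Hence there is $R\ge1$ such that, for every $\mathcal I$,

$$\|y\|>R\quad\Longrightarrow\quad\|y-z\|<\|y\|\ \text{ for some }z\in\mathcal Z_{\mathcal I}.\tag{10}$$

Let $\mathcal B_R=\{y\in\mathbb Z^r:\|y\|\le R\}$. Using steps of length at most one, form an admissible sequence containing the finite set $\pi(\mathcal B_R)$.

Suppose that the sequence contains $2^s\pi(\mathcal B_R)$. Append the points $2^s\pi(y)$ for $y\in\mathcal B_{2R}\setminus\mathcal B_R$, in order of nondecreasing $\|y\|$. For every $\mathcal I$, condition (10) supplies an earlier point $2^s\pi(y-z)$ for which the distance in (4) is zero. So the sequence remains admissible. Since $2\mathcal B_R\subseteq\mathcal B_{2R}$, it now contains $2^{s+1}\pi(\mathcal B_R)$.

After $s$ rounds, the sequence has at most $C(s+1)$ terms and contains $0$ and $2^s\pi(e_1)$. Its value of $\sigma$ is at least $c4^s$. We may take $s\ge cn$ in Lemma 3, which proves the claim. ∎

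**Theorem 3 (Exponentially slow consensus).** If $\mathcal W$ has infinite depth and all its entries are algebraic, then

$$e^{-Cn}\le\gamma(n)\le e^{-cn}.$$

*Proof.* Let $\mathbb F\subset\mathbb R$ be the number field generated by the entries, and let $g=[\mathbb F:\mathbb Q]$.

*(Upper bound).* Null spaces, sums and intersections can be computed by Gaussian elimination over $\mathbb F$. Thus all subspaces in Definition 2 have bases in $\mathbb F^d$, and passing to their $\mathbb F$-points preserves sums and intersections. We have $\mathcal U_d\ne\{0\}$ and $H_{\mathcal I}(\mathcal U_d)=\mathcal U_d$ for every $\mathcal I$. So Lemma 5 applies to $\mathcal Q=\mathcal U_d\cap\mathbb F^d$.

*(Lower bound).* We use the usual determinant estimate. After multiplying all weights by one positive integer, we may assume that their entries are algebraic integers.

In a consensus graph, the map $x\mapsto(A_{ij}(x_i-x_j))_{(i,j)\in\mathcal E}$ is injective on $\{x:x_1=0\}$. Select $d(n-1)$ rows of its matrix that form an invertible matrix $M$. Under every embedding of $\mathbb F$ into $\mathbb C$, each row has norm at most some $\rho\ge1$ depending only on $\mathcal W$.

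By Hadamard's inequality, every cofactor of $M$ and every conjugate of $\det M$ has modulus at most $\rho^{dn}$. The product of the $g$ conjugates is a nonzero integer. Therefore

$$|\det M|\ge\rho^{-dn(g-1)},\qquad\|M^{-1}\|\le dn\,\rho^{dng}.$$

For $x_1=0$, it follows that $\sigma(x)\le\|x\|^2\le C\|M^{-1}\|^2x^TLx$. The quotient in (2) is invariant under translation of all states, so the bound follows. ∎

Theorems 1–3 give the list announced in the introduction.

**Corollary 1.** For weights with algebraic entries, either $\gamma(n)=\Theta(n^{-2k})$ for some $k\in\{1,\dots,d-1\}$, or $\gamma(n)=e^{-\Theta(n)}$. All $d$ cases occur.

Table I compares these results with the scalar case.

**Table I. Worst-case rates for a fixed finite weight set.**

| Weights | Depth | Worst-case rate |
|---|---|---|
| Positive scalars or positive definite matrices | $1$ | $\Theta(n^{-2})$ |
| Semidefinite, real entries | $k\le d-1$ | $\Theta(n^{-2k})$ |
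| Semidefinite, algebraic entries | $\infty$ | $e^{-\Theta(n)}$ |
| Semidefinite, real entries | $\infty$ | at most $e^{-c(\ln n)^2}$ |

## V. Applications

In this section the entries are arbitrary real numbers. We call $\mathcal W$ *decoupled* if $\mathbb R^d$ has a basis $b_1,\dots,b_d$ such that every $\mathcal K_a$ is spanned by a subset of it.

**Lemma 6.**

(i) A decoupled set has depth one.

(ii) Suppose that nonzero vectors $g_1,\dots,g_r$ sum to zero and lie, respectively, in $r$ null spaces that pairwise meet only in zero. Then their rational span satisfies (9).

*Proof.* For (i), the space $H_{\mathcal I(b_i)}(\mathbb R^d)$ lies in $\operatorname{span}\{b_l:l\ne i\}$, and these spans have zero intersection. For (ii), a nonzero vector belongs to at most one of the $r$ null spaces, and any $r-1$ of the $g_i$ have the same rational span as all of them. ∎

### A. Projection Weights

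Bearing-based protocols use the weights $I_d-gg^T$, where $g$ is a unit vector [3], [12].

**Corollary 2.** Let $\mathcal W=\{I_d-g_ag_a^T:1\le a\le m\}$, where $m\ge2$ and the unit vectors $g_a$ are pairwise nonparallel. If they are linearly independent, then $\gamma(n)=\Theta(n^{-2})$. Otherwise, $\gamma(n)\le e^{-cn}$.

*Proof.* Independent directions give a decoupled set. A linear dependence gives vectors as in Lemma 6(ii). Apply Theorem 1 and Lemma 5, respectively. ∎

### B. Planar and Spatial Networks

Below, the *null lines* and *null planes* are the distinct $\mathcal K_a$ of dimension one and two. For $d=3$, we call $\mathcal W$ *axial* if some line $\mathcal X_0$ lies in every null plane and at most one null line differs from $\mathcal X_0$. Such a null line is called *exceptional*.

**Theorem 4 (Low dimensions).**

(i) Let $d=2$. If there are at most two null lines, then $\gamma(n)=\Theta(n^{-2})$. Otherwise, $\gamma(n)\le e^{-cn}$.

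(ii) Let $d=3$. If $\mathcal W$ is axial and has an exceptional line that lies outside at least two null planes, then $\gamma(n)=\Theta(n^{-4})$. All other axial or decoupled sets have $\gamma(n)=\Theta(n^{-2})$. All remaining sets have $\gamma(n)\le e^{-cn}$.

*Proof.* In the plane, at most two null lines give a decoupled set, and three null lines are dependent. Thus (i) follows as in Corollary 2.

Let $d=3$. Decoupled sets are covered by Lemma 6(i). For an axial set, the detecting set of a nonzero vector in $\mathcal X_0$ shows that $\mathcal U_1$ lies in the exceptional line $\mathcal X$, or is zero if there is none.

Suppose that $\mathcal X$ exists. If $w\notin\mathcal X$, then $\mathcal X\subseteq H_{\mathcal I(w)}(\mathbb R^3)$. If $w$ spans $\mathcal X$, the same inclusion holds exactly when at least two null planes fail to contain $\mathcal X$. Since $\Phi(\mathcal X)=\{0\}$, the depth is two in that case and one otherwise. Theorem 1 gives the stated polynomial rates.

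It remains to show that $\mathcal W$ is axial or decoupled whenever Lemma 5 does not apply. By Lemma 6(ii), the null lines are then independent. Moreover, each null plane contains all null lines but at most one. Indeed, a plane containing neither $\mathcal X$ nor $\mathcal X'$ contains a vector $g+g'$ with $0\ne g\in\mathcal X$ and $0\ne g'\in\mathcal X'$, and Lemma 6(ii) would apply.

Suppose first that three null planes have zero intersection. Choose coordinates in which they are the coordinate planes. If some null space $\mathcal K$ is not a coordinate subspace, rescale and permute the coordinates so that $\mathcal K$ is $\operatorname{span}\{g\}$ or $\{z:g^Tz=0\}$, with $g$ as in one of the following cases.

- $g=(1,1,1)^T$. Every nonzero vector lies outside at least two of these four null spaces, and any two of them span $\mathbb R^3$. Hence $\mathbb Q^3$ satisfies (9).
- $g=(1,1,0)^T$. Take $\mathcal Q=\mathbb Q^2\times\{0\}$. A vector with nonzero third coordinate lies outside the null plane $z_3=0$, which contains $\mathcal Q$. The other three null spaces cut this plane in distinct rational lines, and a nonzero vector of the plane lies on at most one of them. Again (9) holds.

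Both cases contradict our assumption, so $\mathcal W$ is decoupled.

Otherwise, all null planes contain a common line $\mathcal X_0$. If there are three null lines, each null plane is spanned by two of them, and $\mathcal W$ is decoupled. If at most one null line differs from $\mathcal X_0$, then $\mathcal W$ is axial.

In the last case there are exactly two null lines $\mathcal X,\mathcal X'$, both different from $\mathcal X_0$. Each null plane is $\mathcal X+\mathcal X_0$ or $\mathcal X'+\mathcal X_0$. Either these three lines are independent, or both planes equal $\mathcal X+\mathcal X'$. In either event, $\mathcal W$ is decoupled. ∎

**Example 2.** The weights in [3, Example 1] are

$$\operatorname{diag}(0,1,1),\quad\operatorname{diag}(1,0,0),\quad\operatorname{diag}(1,0,1),\quad\operatorname{diag}(1,2,1).$$

They are decoupled, so their worst-case rate is $\Theta(n^{-2})$. Allowing the fifth weight $(e_1-e_3)(e_1-e_3)^T$ changes it to $\Theta(n^{-4})$. Allowing $(e_1-e_2)(e_1-e_2)^T$ instead changes it to $e^{-\Theta(n)}$, because the new null plane contains neither null line. The two added weights have the same eigenvalues.

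## VI. Conclusion

For a fixed finite weight set, all consensus graphs converge in polynomial time exactly when the depth is finite. The depth $k$ then gives the sharp worst-case rate $\Theta(n^{-2k})$, and it takes every value from $1$ to $d-1$. For algebraic weights, the only alternative is $e^{-\Theta(n)}$.

The exact rate for transcendental weights of infinite depth remains open. In particular, for $d\ge4$ we do not know whether the rate can be smaller than every inverse polynomial without being exponentially small. Another question is whether the depth can be computed in polynomial time when $d$ is part of the input, since there may be exponentially many detecting sets.

## References

[1] R. Olfati-Saber and R. M. Murray, "Consensus problems in networks of agents with switching topology and time-delays," *IEEE Trans. Automat. Control*, vol. 49, 2004.

[2] M. Fiedler, "Algebraic connectivity of graphs," *Czechoslovak Math. J.*, vol. 23, 1973.

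[3] M. H. Trinh and H.-S. Ahn, "Theory and applications of matrix-weighted consensus," arXiv:1703.00129, 2017.

[4] M. H. Trinh and H.-S. Ahn, "Warshall algorithm for matrix-weighted graphs," arXiv:2510.18260, 2025.

[5] L. Pan, Y. Chen, X. Gong, and H. Shao, "Subspace consensus," arXiv:2607.06970, 2026.

[6] P. Barooah and J. P. Hespanha, "Graph effective resistance and distributed control: Spectral properties and applications," *Proc. IEEE Conf. Decision and Control*, 2006.

[7] J. Hansen, "Expansion in matrix-weighted graphs," arXiv:2009.12008, 2020.

[8] R. Kyng and P. Zhang, "Hardness results for structured linear systems," arXiv:1705.02944, 2017.

[9] M. Black, W. Maxwell, and A. Nayyeri, "An incremental span-program-based algorithm and the fine print of quantum topological data analysis," arXiv:2307.07073, 2023.

[10] C. Wang, L. Pan, H. Shao, D. Li, and Y. Xi, "Characterizing bipartite consensus on signed matrix-weighted networks via balancing set," arXiv:2011.14105, 2020.

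[11] B. Mohar, "Eigenvalues, diameter, and mean distance in graphs," *Graphs Combin.*, vol. 7, 1991.

[12] S. Zhao and D. Zelazo, "Localizability and distributed protocols for bearing-based network localization in arbitrary dimensions," *Automatica*, vol. 69, 2016.
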